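\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\hx}{\widehat x}
\DeclareMathOperator{\osc}{osc}

\begin{document}
\title{The golden rule in a fishery model with migration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider a population with a smooth, strongly concave growth function, which migrates in a homogeneous habitat and is harvested so as to maximize the discounted cooperative revenue. We ask when the optimal biomass tends to the uniform ``golden rule'' level from every nonzero initial distribution and for every revenue function. For doubly stochastic migration we prove that it does if the discount rate $\beta$ is below the intrinsic growth rate and below an explicit mixing rate. For Verhulst growth with diffusion on an interval, and for $\beta$ small in terms of the growth rate and the fleet capacity alone, we find the exact threshold: convergence holds for all revenues if and only if $\beta$ does not exceed the spectral gap of the diffusion. Without the smallness condition the same threshold governs the trajectories which eventually stay positive. Relaxed strategies are allowed, and the individual revenues need only be continuous and such that an untaxed fleet would overfish. Whenever the biomass converges, the optimal tax becomes independent of location.
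\end{abstract}

\maketitle

\section{Introduction}
\label{sec:1}
The sole owner of a fish stock with growth function $b$, who discounts the future at the rate $\beta$, should bring the stock to the level $\hx$ given by the ``golden rule'' $b'(\hx)=\beta$: see \cite{Cla79}. Rokhlin and Usov \cite{RokUso16} showed how little this depends on the fleet. In their model $\hx$ attracts the optimal trajectories for arbitrary continuous revenues, concave or not, and myopic agents can be led there by a proportional tax. So the regulator knows the long-run target without knowing the revenues, and a single number, the critical tax, supports it.

Their population lives at one point. A real population is spread over a habitat and migrates, and the regulator has to decide whether one target and one tax are enough for the whole area (cf.\ \cite{SanWil05}). We study the simplest model in which this question arises: $\dot X=AX+b(X)-q$, where $A$ is a migration operator, $q$ is the catch, and all places have the same growth and revenue functions. In growth theory it is known as the spatial Ramsey model \cite{BouCamZou09,Bri22}. The uniform state $\hx$ is still an optimal steady state. When does it attract all optimal trajectories, whatever the revenues are?

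It does not always do so. Brito \cite{Bri22} and Brock and Xepapadeas \cite{BroXep08} found by linearization that diffusion can destabilize a uniform optimal state. In our model, with a smooth revenue $F$, their method shows that a mode with eigenvalue $\lambda$ of $-A$ is unstable if $\lambda(\beta-\lambda)>F'b''/F''$. This happens for some $F$ exactly when $\beta$ exceeds the spectral gap $\gamma$ of $-A$. The global results known to us are of two kinds. The turnpike theorems of \cite{CasShe76,Roc76} compare $\beta$ with the curvature of the Hamiltonian, so their conditions are not uniform in $F$. The others rest on explicit solutions, which exist for linear growth with power utility \cite{BouCamFab13,Fab16} and for certain matched pairs of growth and utility functions on networks \cite{FeoFab25}.

We give conditions for global convergence in which the shape of the revenue plays no part. The constraint $X\ge0$ is kept throughout. In Section \ref{sec:2} we construct the shadow prices for the constrained problem. In Section \ref{sec:3} we treat general doubly stochastic migration, which covers networks of patches, non-convex domains and incompressible currents. We prove that $\hx$ attracts every nonzero optimal trajectory if $\beta$ is smaller than an explicit mixing rate (Theorem \ref{th:1}). For Verhulst growth on patches which exchange fish through a common pool, the condition holds when $\gamma>2\beta$, and no smaller factor works for all numbers of patches. Thus linearization can give the wrong answer to the global question.

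In Section \ref{sec:4} we show that it gives the right answer for Verhulst growth with diffusion on an interval. If $\beta\le\gamma$, then every optimal trajectory which is eventually positive tends to $\hx$ (Theorem \ref{th:2}, which also covers convex domains of dimension two and three, with smaller constants). The proof uses a Lyapunov function containing the Fisher information of the price. Next we show that positivity is automatic when $\beta\le\min\{\gamma,\beta_0\}$, where $\beta_0$ depends only on the growth rate and the fleet capacity. For $\beta\le\beta_0$ the condition $\beta\le\gamma$ is then necessary and sufficient for convergence under all revenues. For other smooth, strongly concave growth functions it is asymptotically exact as $\beta\to0$ (Theorem \ref{th:3}). We do not know whether the restriction $\beta\le\beta_0$ can be dropped. Finally, in Section \ref{sec:5} we prove that when the biomass converges, the optimal tax becomes uniform in space and tends to the critical tax of \cite{RokUso16}, if the latter is defined.

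\section{Cooperative harvesting problem: shadow prices}
\label{sec:2}
The habitat is a compact metric space $\Omega$ with a Borel probability measure $\nu$ of full support. We write $\av{\varphi}=\int\varphi\,d\nu$. Migration is described by a strongly continuous semigroup $P_t=e^{tA}$ on $C(\Omega)$ of the form
$$P_t\varphi(y)=\int h_t(y,z)\varphi(z)\,\nu(dz),\quad t>0.$$
\emph{We always assume} that $h$ is continuous and positive on $(0,\infty)\times\Omega^2$, and \emph{doubly stochastic}: its integral in each space variable equals $1$. The function $m(t)=\min h_t\in(0,1]$ is non-decreasing. By $P_t^*$ we denote the operator with the transposed kernel. One example is an irreducible migration matrix with zero row and column sums. Another is diffusion with reflection in a bounded smooth domain, possibly with a smooth divergence-free drift tangent to the boundary.

For a locally bounded Borel function $g$, a solution of $\dot Z=AZ+g$ is a continuous function satisfying $Z_t=P_{t-s}Z_s+\int_s^tP_{t-u}g_u\,du$. If $g$ runs through a bounded set, these integrals are equicontinuous on bounded time intervals, as one sees by separating the values of $u$ close to $t$. In particular, a bounded solution with bounded $g$ is uniformly continuous.

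The growth function $b\in C^4([0,1])$ and the discount rate satisfy
$$b(0)=b(1)=0,\qquad 0<k\le-b''\le K,\qquad 0<\beta<b'(0).$$
For the Verhulst function $b(u)=ru(1-u)$ we have $k=K=2r$. Define $\hx\in(0,1)$ by $b'(\hx)=\beta$. Extend $b$ to a function of class $C^1(\mathbb R)$, affine on each side of $[0,1]$, and put
$$D(w,u)=b(u)+b'(u)(w-u)-b(w)\ge0.$$
We will use the standard inequalities
\begin{equation}\label{2.1}
D(w,u)\ge\frac k2(w-u)^2,\quad D(w,u)\ge\frac{(b'(w)-b'(u))^2}{2K},\quad u,w\in[0,1].
\end{equation}

At each point there are $n$ agents with continuous revenues $f_i:[0,\overline\alpha^i]\to\mathbb R_+$, $f_i(0)=0$. They may use relaxed strategies, that is, probability distributions of the fishing intensity. As in \cite[Sections 2, 3]{RokUso16}, the largest revenue obtainable from the total catch $q\in[0,\overline q]$, $\overline q=\sum_i\overline\alpha^i$, is then $F(q)$, where $F$ is the concave hull of $q\mapsto\max\{\sum_if_i(\alpha^i):\sum_i\alpha^i=q\}$. Moreover,
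\begin{equation}\label{2.2}
\widehat F(\lambda):=\max_{q\in[0,\overline q]}(F(q)-\lambda q)=\sum_{i=1}^n\max_{u\in[0,\overline\alpha^i]}(f_i(u)-\lambda u).
\end{equation}
Let $\widehat q(\lambda)$ be the set of points where the first maximum is attained. This mapping is monotone:
\begin{equation}\label{2.3}
(\lambda-\lambda')(q-q')\le0,\quad q\in\widehat q(\lambda),\ q'\in\widehat q(\lambda').
\end{equation}
We keep the hypothesis of \cite{RokUso16} that an untaxed fleet would overfish.
\begin{assumption}\label{as:1}
The least maximum point $\delta_*$ of $F$ exceeds $\max_{[0,1]}b$.
\end{assumption}
By a \emph{revenue function} we mean any continuous concave $F:[0,\overline q]\to\mathbb R_+$ with $F(0)=0$ which satisfies Assumption \ref{as:1}.

A strategy is a Borel function $q:\mathbb R_+\times\Omega\to[0,\overline q]$. Its trajectory is the solution of
\begin{equation}\label{2.4}
\dot X=AX+b(X)-q,\qquad X_0=x.
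\end{equation}
The initial stock $x:\Omega\to[0,1]$ is \emph{always continuous and not identically zero}. By comparison, $X\le1$. A strategy is \emph{admissible} if $X\ge0$. The cooperative problem is to maximize
$$J(q)=\int_0^\infty e^{-\beta t}\av{F(q_t)}\,dt$$
over admissible strategies. Given a trajectory $X$, we write
$$\xi=X-\hx,\qquad V=\beta-b'(X).$$
Note that $|V|\le K|\xi|$ and $|V|\le K$.

\begin{lemma}\label{lem:1}
There exist an admissible strategy $q$ with trajectory $X$, a locally integrable function $p\ge0$ and a Radon measure $\mu\ge0$ on $(0,\infty)\times\Omega$ with the following properties.

{\rm(a)} $q\in\widehat q(p)$ a.e., and $\mu$ is carried by the set $\{X=0\}$.

{\rm(b)} If $\dot Z=AZ+g$ on $[s,\infty)$, then, as distributions on $(s,\infty)$,
\begin{equation}\label{2.5}
d\av{pZ}=\av{p(g+VZ)}\,dt-\int_\Omega Z\,\mu(dt,dy).
\end{equation}

{\rm(c)} The strategy $q$ is optimal. More precisely, for any admissible $q'$ with trajectory $X'$,
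$$J(q)-J(q')\ge\int_0^\infty e^{-\beta t}\av{pD(X',X)+\widehat F(p)-F(q')+pq'}\,dt.$$
\end{lemma}
\begin{proof}
By equicontinuity, weak$^*$ convergence of strategies implies locally uniform convergence of trajectories. Hence for each $j\in\mathbb N$ the functional
$$\int_0^je^{-\beta t}\av{F(q)-\tfrac j2(X^-)^2}\,dt,\qquad X^-=\max\{-X,0\},$$
attains its maximum over all strategies at some $q^j$. Let $X^j$, $V^j$ correspond to $q^j$, put $\mu^j=j(X^j)^-$, and let $p^j\ge0$ solve the linear equation
$$p^j_t=\int_t^jP^*_{u-t}(\mu^j_u-V^j_up^j_u)\,du,\quad t\le j.$$
By Fubini's theorem, (\ref{2.5}) holds up to time $j$ for $p^j$, $V^j$ and the measure $\mu^j\,dt\,d\nu$. Vary $q^j$ in the direction $q'-q^j$ and apply this identity to the variation of $X^j$. The concavity of $F$ gives
$$\int_0^je^{-\beta t}\av{F(q')-F(q^j)-p^j(q'-q^j)}\,dt\le0$$
for every strategy $q'$. So $q^j\in\widehat q(p^j)$ a.e., and in particular $p^jq^j\le\max F$.

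Let $X'\ge0$ solve (\ref{2.4}) with a strategy $q'$ and any initial value. Take $Z=X'-X^j$ in the same identity. Since $\mu^jX^j\le0$, we get
\begin{equation}\label{2.6}
\int_0^je^{-\beta t}\av{p^jD(X',X^j)+p^j(q'-q^j)+\mu^jX'}\,dt\le\av{p^j_0(X_0'-x)}.
\end{equation}
We use this twice with $q'=0$: for $X'=0$, and for the unharvested trajectory $X'=U$ starting from $x$. For $w\in[0,1]$, $u\le1$ we have $D(0,u)+D(w,u)\ge kw^2/4$. Therefore
\begin{equation}\label{2.7}
\int_0^je^{-\beta t}\av{\tfrac k4p^jU^2+\mu^jU}\,dt\le\frac{2\max F}\beta,\qquad U_t\ge P_tx\ge m(t)\av x.
\end{equation}
Thus $p^j$ and $\mu^j$ are bounded in $L^1_{loc}((0,\infty)\times\Omega)$. Since $e^{-Kt}\av{p^j_t}$ is non-increasing, $\av{p^j_T}$ is bounded for each $T>0$. For $t\le T-1$ write
\begin{equation}\label{2.8}
p^j_t=P^*_{T-t}p^j_T+\int_t^TP^*_{u-t}(\mu^j_u-V^j_up^j_u)\,du.
\end{equation}
Split the integral by a continuous cut-off function of $u-t$. Locally, the part with $u-t\le\eta$ has $L^1$-norm $O(\eta)$, while the remaining terms are bounded and equicontinuous. Hence $(p^j)$ is relatively compact in $L^1_{loc}$.

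Along a subsequence, $q^j\to q$ weakly$^*$, $X^j\to X$ locally uniformly, $\mu^j\to\mu$ vaguely, and $p^j\to p$ in $L^1_{loc}$ and a.e. Comparison with the zero strategy shows that the penalties are bounded, so $X\ge0$. On a compact subset of $\{X>0\}$ we have $\mu^j=0$ for large $j$. Identity (\ref{2.5}) passes to the limit. So does the inequality $F(q^j)-p^jq^j\ge\widehat F(p^j)$, because concave integral functionals are weakly$^*$ upper semicontinuous. This proves (a) and (b). For (c), substitute
$$p^j(q'-q^j)=F(q')-F(q^j)+\bigl(\widehat F(p^j)-F(q')+p^jq'\bigr)$$
into (\ref{2.6}) and use Fatou's lemma.
\end{proof}

The functions $\av{pZ}$ in (\ref{2.5}) have locally bounded variation, and we take their right-continuous versions. Let $\mu_0$ be the time marginal of $\mu$. For $Z=1$ we obtain
\begin{equation}\label{2.9}
d\av p=\av{Vp}\,dt-d\mu_0.
\end{equation}

\begin{lemma}\label{lem:2}
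{\rm(a)} The function $\av{p_t}$ is bounded on $[1,\infty)$, and $p$ is essentially bounded from below by a positive constant. Every optimal strategy $q'$ has the trajectory $X$ and satisfies $q'\in\widehat q(p)$ a.e.

{\rm(b)} If $X>0$ on $[t_0,\infty)\times\Omega$, then $p$ has a bounded uniformly continuous version on $(t_0,\infty)\times\Omega$, and
\begin{equation}\label{2.10}
p_t=P^*_{s-t}p_s-\int_t^sP^*_{u-t}(V_up_u)\,du,\quad t_0<t<s.
\end{equation}
\end{lemma}
\begin{proof}
By (\ref{2.7}), the function $e^{-\beta t}\av{p_t}$ is integrable on $[1,\infty)$. So, using (\ref{2.5}), we can repeat the derivation of (\ref{2.7}) for $p$ on $(t,\infty)$, $t>0$, with $U$ starting from $X_t$. This gives $\av{X_t}^2\int_{t+1}^{t+2}\av{p_s}\,ds\le C$. By (\ref{2.9}), $e^{-Ks}\av{p_s}$ is non-increasing. Also $X_{t+2}\le e^{2b'(0)}P_2X_t\le C\av{X_t}$. Hence
$$\av{p_t}(\max X_t)^2\le C_1,\quad t>2.$$
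If $\av{p_t}>C_1/\hx^2$, then $X_t<\hx$ and $V_t<0$ everywhere. By (\ref{2.9}), $\av p$ cannot increase while it is above this level. So it is bounded.

Take $q_1\in(\max b,\delta_*)$ and a supergradient $\lambda_1>0$ of $F$ at $q_1$. From (\ref{2.3}) we get $q\ge q_1(1-p/\lambda_1)$, and therefore
$$\frac d{dt}\av X\le\max b-q_1+\frac{q_1}{\lambda_1}\av p.$$
Integrate from $t$ to $t+2/(q_1-\max b)$. Since $0\le\av X\le1$ and $e^{-Ks}\av{p_s}$ is non-increasing, we find that $\av{p_t}\ge c>0$ for all $t>0$. Now let $\varphi\ge0$ be continuous and $Z_s=e^{-K(s-t)}P_{s-t}\varphi$. By (\ref{2.5}), $\av{pZ}$ is non-increasing on $(t,\infty)$. Hence $\av{p_t\varphi}\ge e^{-K}m(1)c\av\varphi$ for a.e.\ $t$, and $p\ge e^{-K}m(1)c$ a.e. The last assertion of (a) now follows from Lemma \ref{lem:1}(c).

In case (b), $\mu^j=0$ on $[t_0,T]\times\Omega$ for each $T$ and all large $j$. Then (\ref{2.8}) gives $p_t^j\le e^KP_1^*p^j_{t+1}\le C\av{p^j_{t+1}}$. In the limit, $p$ is bounded and satisfies (\ref{2.10}) for a.e.\ $t,s$. The right-hand side of (\ref{2.10}) provides the required version.
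\end{proof}

From now on $X$ denotes the optimal trajectory. We say that \emph{the golden rule holds globally for $F$} if $X_t\to\hx$ uniformly on $\Omega$, as $t\to\infty$, for every initial stock. The next lemma will supply counterexamples.

\begin{lemma}\label{lem:3}
Let the kernel $h_t$ be symmetric and $\overline q>\max b$. Let the functions $x:\Omega\to(0,1)$ and $p>0$ belong to the domain of $A$ and satisfy $Ap=(\beta-b'(x))p$. Assume that $q=Ax+b(x)$ takes values in $[0,\overline q]$ and that $p=\psi(q)$, where $\psi$ is positive, continuous and strictly decreasing on $[0,\overline q]$. Then $F(u)=\int_0^u\psi$ is a revenue function, for which the optimal trajectory starting from $x$ is $X_t\equiv x$.
\end{lemma}
\begin{proof}
Assumption \ref{as:1} holds, since $\delta_*=\overline q$. For any admissible $q'$,
$$\frac d{dt}\Bigl(e^{-\beta t}\av{p(X'-x)}\Bigr)=-e^{-\beta t}\av{pD(X',x)+p(q'-q)}.$$
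Since $F(q')-F(q)\le p(q'-q)$, integration gives $J(q')\le J(q)$.
\end{proof}

\section{The golden rule: the case of a general habitat}
\label{sec:3}
We compare the optimal trajectory with its own averages over space and time. Averaging does not decrease the undiscounted revenue, apart from boundary terms, and so $F$ drops out of the estimates. Time shifts are used in a similar way to eliminate an unknown monotone nonlinearity in the theory of absolute stability \cite{ZamFal68}.

Fix $\theta>0$. For $T>\theta+1$ put
$$[\varphi]=\int_{\theta+1}^T\av{\varphi_t}\,dt,\qquad[\varphi]_\mu=\int_{(\theta+1,T]\times\Omega}\varphi\,d\mu.$$
By $O(1)$ we denote quantities bounded in $T$. If $\dot Z=AZ+g$ on $[\theta,\infty)$, then by (\ref{2.5}) and Lemma \ref{lem:2},
\begin{equation}\label{3.1}
\bigl|[p(g+VZ)]-[Z]_\mu\bigr|\le C\sup|Z|.
\end{equation}

Let $Q$ be an operator with a continuous non-negative doubly stochastic kernel, commuting with all $P_t$. Let $\rho$ be a probability measure on $[-\theta,\infty)$ with finite mean. Put
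$$(\mathscr M\varphi)_t=\int Q\varphi_{t+s}\,\rho(ds),\quad t\ge\theta.$$

\begin{lemma}\label{lem:4}
There is a constant $C$, independent of $T$, $Q$ and $\rho$, such that
$$[pD(\mathscr MX,X)]+[\mathscr MX]_\mu\le\beta[p(\mathscr MX-X)]+C\Bigl(1+\int|s|\,\rho(ds)\Bigr).$$
\end{lemma}
\begin{proof}
The function $Z=\mathscr MX-X$ solves $\dot Z=AZ+g$ with $g=\mathscr Mb(X)-b(X)-(\mathscr Mq-q)$. By Jensen's inequality $\mathscr Mb(X)\le b(\mathscr MX)$, so
$$g+VZ\le\beta Z-D(\mathscr MX,X)-(\mathscr Mq-q).$$
Since $q\in\widehat q(p)$, we have
$$p(\mathscr Mq-q)\ge F(\mathscr Mq)-F(q)\ge\mathscr MF(q)-F(q).$$
The operator $Q$ preserves integrals over $\Omega$. Hence
$$|[\mathscr MF(q)-F(q)]|\le\max F\int|s|\,\rho(ds).$$
It remains to apply (\ref{3.1}) and to note that $[X]_\mu=0$.
\end{proof}

Put $\Phi(a)=\sqrt a-\ln(1+\sqrt a)$. Then $\Phi(0)=0$ and $\Phi'(a)=1/(2+2\sqrt a)$.

\begin{theorem}\label{th:1}
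Assume that for some $\theta>0$
\begin{equation}\label{3.2}
\beta<\sqrt{\frac kK}\;\frac{\Phi(m(\theta))}\theta.
\end{equation}
Then the golden rule holds globally for every revenue function. Moreover, $\int_0^\infty\av{(X_t-\hx)^2}\,dt<\infty$.
\end{theorem}
\begin{proof}
Put $\varkappa=\sqrt{K/k}$, $m=m(\theta)$ and, for $u\in[0,\theta]$,
$$S=[pD(\hx,X)]+\hx[1]_\mu,\qquad z^u_t=P_uX_{t-u}-X_t,\qquad c(u)=[pz^u].$$
It is enough to prove that $S$ is bounded in $T$. Indeed, then $[\xi^2]$ is bounded by (\ref{2.1}) and Lemma \ref{lem:2}, and $\xi_t\to0$ uniformly, because $\xi$ is uniformly continuous and $\nu$ has full support. We estimate $c(\theta)$ from both sides.

\emph{Lower estimate.} Put $Y_t=\av{X_{t-\theta}}$ and $W_t=\beta\int_0^\infty e^{-\beta s}Y_{t+s}\,ds$. These functions are constant in space, and $\dot W=\beta(W-Y)$. By (\ref{3.1}) with $Z=W-\hx$,
$$\beta[p(Y-W)]=[pV(W-\hx)]-[W-\hx]_\mu+O(1).$$
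The function $W$ has the form $\mathscr MX$ with $Q\varphi=\av\varphi$. By Lemma \ref{lem:4},
$$\beta[p(W-X)]\ge[pD(W,X)]+[W]_\mu+O(1).$$
Add these relations and use the identity
$$D(W,X)+V(W-\hx)=D(\hx,X)+D(W,\hx).$$
We get $\beta[p(Y-X)]\ge S+O(1)$. If $m<1$, write $P_\theta\varphi=m\av\varphi+(1-m)Q\varphi$. Lemma \ref{lem:4} applies to this $Q$ and the Dirac measure at $-\theta$, and shows that $[p(QX_{\cdot-\theta}-X)]$ is bounded from below. Thus, for any $m\le1$,
\begin{equation}\label{3.3}
\beta c(\theta)\ge mS+O(1).
\end{equation}

\emph{Upper estimate.} By Lemma \ref{lem:4} with $Q=P_u$ and the Dirac measure at $-u$, there is a constant $C_0$ such that
\begin{equation}\label{3.4}
a(u):=\beta c(u)+C_0\ge\frac k2[p(z^u)^2],\quad u\in[0,\theta].
\end{equation}
The function
$$Z_t=\int_{t-u}^tP_{t-s}\xi_s\,ds=\int_0^u(\xi_t+z^s_t)\,ds$$
solves $\dot Z=AZ-z^u$ and satisfies $-u\hx\le Z\le u$. So (\ref{3.1}) gives
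$$c(u)\le\int_0^u\bigl([pV\xi]+\hx[1]_\mu+[pVz^s]\bigr)\,ds+C\theta.$$
By (\ref{2.1}), $V^2\le2KD(\hx,X)$ and $V\xi\le2\varkappa D(\hx,X)$. Together with (\ref{3.4}) and the Cauchy--Schwarz inequality this yields
$$[pV\xi]+\hx[1]_\mu\le2\varkappa S,\qquad[pVz^s]\le2\varkappa\sqrt{Sa(s)}.$$
Therefore, with a constant $C_1>0$ independent of $T$,
$$a(u)\le C_1+2\varkappa\beta\int_0^u\bigl(S+\sqrt{Sa(s)}\bigr)\,ds.$$

Suppose that $S\to\infty$ as $T\to\infty$, and denote the last right-hand side by $SR(u)$. Then $R'\le2\varkappa\beta(1+\sqrt R)$, so
$$\Phi(R(\theta))\le\Phi(C_1/S)+\varkappa\beta\theta.$$
By (\ref{3.3}), $\liminf_{T\to\infty}R(\theta)\ge m$. Hence $\Phi(m)\le\varkappa\beta\theta$, contrary to (\ref{3.2}).
\end{proof}

As an example, consider Verhulst growth on $N\ge2$ equal patches which exchange fish through a common pool: $A\varphi=\gamma(\av\varphi-\varphi)$. The spectral gap is $\gamma$, and $m(\theta)=1-e^{-\gamma\theta}$. Since $\Phi(m(\theta))/\theta\to\gamma/2$ as $\theta\to0$, the golden rule holds globally for all $F$ and $N$ when $\gamma>2\beta$.

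Now let $\gamma<2\beta$ and $r>\beta+\gamma$. Put $p=\sqrt N$ on the first patch and $p=1$ on the others. Define $x=\hx+Ap/(2rp)$ and $q=Ax+b(x)$. As $N\to\infty$, on the first patch
$$x\to\frac{r-\beta-\gamma}{2r}>0,\qquad q\to b(\hx)-\frac{\gamma(2\beta-\gamma)}{4r}>0,$$
while $x\to\hx$ and $q\to b(\hx)$ on the others. For large $N$ the higher price goes with the lower catch, and Lemma \ref{lem:3} gives a non-uniform optimal steady state. Thus Theorem \ref{th:1} becomes false if the right-hand side of (\ref{3.2}) is multiplied by any constant greater than $1$.

\section{The golden rule: the case of a convex habitat}
\label{sec:4}
Let $\Omega$ be the closure of a bounded convex domain in $\mathbb R^d$ with smooth boundary, $\nu$ the normalized Lebesgue measure, and $A=\sigma\Delta$, $\sigma>0$, with the Neumann condition. Let $\gamma$ be the least positive eigenvalue of $-A$. For an interval of length $\ell$ we have $\gamma=\sigma\pi^2/\ell^2$ and $m(\theta)\ge1-2\sum_{j\ge1}e^{-j^2\gamma\theta}$. Taking $\gamma\theta=3/2$, we see that for Verhulst growth Theorem \ref{th:1} covers the range $\beta\le0.12\,\gamma$. To reach $\beta=\gamma$ we need another argument.

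\begin{theorem}\label{th:2}
Let $F$ be any revenue function. Assume that for all large $t$ the optimal trajectory takes values in a subinterval of $(0,1]$ which contains $\hx$ and on which $0<k_1\le-b''\le K_1$. Put $\beta_1=\beta K_1/k_1$. Then $X_t\to\hx$ uniformly in each of the following cases:
$$d=1,\ \ \beta_1\le\gamma;\qquad d=2,\ \ \beta_1<\tfrac34\gamma;\qquad d=3,\ \ \beta_1<\tfrac7{15}\gamma.$$
\end{theorem}
For Verhulst growth $\beta_1=\beta$, and the assumption says only that $X_t>0$ for large $t$.
\begin{proof}
Rescale space so that $\sigma=1$, and consider only large $t$. By Lemma \ref{lem:2}, $p$ lies between two positive constants and
$$\dot X=\Delta X+b(X)-q,\qquad\dot p+\Delta p=Vp.$$
The lower order terms are bounded. By parabolic regularity \cite[Chapter IV]{LadSolUra68}, $\nabla X$ and $\nabla p$ are bounded, and $X$, $p$ belong locally in time to $H^1_tL^2_y\cap L^2_tH^2_y$ and satisfy the Neumann condition. The same is then true of $w=\sqrt p$. Hence the functions
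\begin{gather*}
L=-\av{\nabla X\cdot\nabla p},\qquad I=\av{|\nabla p|^2/p}=4\av{|\nabla w|^2},\\
H=L+\av{pb(X)+\widehat F(p)-\beta p\xi}
\end{gather*}
are bounded and locally absolutely continuous. We will show that $L+H-\beta I/K_1$ is a Lyapunov function.

By (\ref{2.3}) and the symmetry of $h_s$,
$$\av{q(P_sp-p)}=-\frac12\iint h_s(y,z)(q(y)-q(z))(p(y)-p(z))\,d\nu\,d\nu\ge0.$$
Dividing by $s\to0$, we get $\av{q\Delta p}\ge0$ for a.e.\ $t$. Next,
$$\dot L=\av{\dot X\Delta p+\dot p\Delta X}=\beta L+\av{pb''(X)|\nabla X|^2}-\av{q\Delta p}.$$
Since $2\beta L\le k_1\av{p|\nabla X|^2}+\beta^2I/k_1$, it follows that
\begin{equation}\label{4.1}
\dot L\le-\beta L+\beta^2I/k_1.
\end{equation}

The function $\widehat F$ is Lipschitz, and $s\mapsto\widehat F(p_s)+q_tp_s$ has a minimum at $s=t$. So $\partial_t\widehat F(p)=-q\dot p$ a.e., and
\begin{align}
\dot H&=\av{\dot X(\Delta p-Vp)+\dot p(\Delta X+b(X)-q)-\beta\xi\dot p}=-\beta\av{\xi\dot p}\nonumber\\
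&=\beta L-\beta\av{pV\xi}\le\beta L-\frac\beta{K_1}\av{pV^2}.\label{4.2}
\end{align}

The equation for $p$ can be written as $wV=2(\dot w+|\nabla w|^2/w+\Delta w)$. Since $\dot I=-8\av{\dot w\Delta w}$, we obtain
\begin{equation}\label{4.3}
\av{pV^2}=\Sigma-\dot I+4(E+2B),
\end{equation}
where
$$\Sigma=4\av{(\dot w+|\nabla w|^2/w)^2},\quad E=\av{(\Delta w)^2},\quad B=\av{|\nabla w|^2\Delta w/w}.$$
From (\ref{4.1})--(\ref{4.3}),
\begin{equation}\label{4.4}
\frac d{dt}\Bigl(L+H-\frac\beta{K_1}I\Bigr)\le-\frac\beta{K_1}\bigl(\Sigma+4(E+2B)-\beta_1I\bigr).
\end{equation}

Expansion in eigenfunctions gives $4E\ge\gamma I$. We estimate $B$ by an integration by parts of the kind used for fourth order equations in \cite{JunMat08}. Let $R=\av{|\nabla w|^4/w^2}$, and let $\Theta$ be the trace-free part of the Hessian $\nabla^2w$. Then
$$(1+2/d)B=R-2\av{\Theta(\nabla w,\nabla w)/w}.$$
For $d=1$ we have $\Theta=0$ and $B=R/3\ge I^2/(48\av p)$. For $d=2,3$ we use the inequality $\av{|\nabla^2w|^2}\le E$, valid under the Neumann condition on a convex domain \cite[Section 3.1]{Gri85}. It gives $\av{|\Theta|^2}\le\frac{d-1}dE$. Also $\Theta(e,e)^2\le\frac{d-1}d|\Theta|^2$ for unit vectors $e$. Hence
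$$\Bigl(1+\frac2d\Bigr)B\ge R-2\,\frac{d-1}d\sqrt{ER}\ge-\frac{(d-1)^2}{d^2}E.$$
So $E+2B\ge\frac34E$ for $d=2$, and $E+2B\ge\frac7{15}E$ for $d=3$.

Recall that $I$ and $\av p$ are bounded. In all three cases the right-hand side of (\ref{4.4}) is therefore at most $-c(\Sigma+I^2)$ with $c>0$, and $\Sigma+I^2$ is integrable at infinity. It follows that the norms of $\nabla p$ and of
$$\dot p=2w(\dot w+|\nabla w|^2/w)-2|\nabla w|^2$$
in $L^1([t,t+1]\times\Omega)$ tend to zero. So the time translates of $Vp=\dot p+\Delta p$ tend to zero as distributions. They are bounded and equicontinuous, and hence tend to zero uniformly. Since $p$ is bounded from below, $V_t\to0$, that is, $X_t\to\hx$.
\end{proof}

To remove the positivity assumption we need an estimate which is uniform both in the revenue and in the size of the habitat. The next lemma holds in the general setting of Section \ref{sec:2}. Its proof uses the product of the price and stock deviations, as in \cite{CasShe76,Roc76}, but the reference price is adapted to the trajectory.

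\begin{lemma}\label{lem:5}
There is a constant $C_b$, depending only on $b$, such that for $\beta\le b'(0)/2$, any habitat, any revenue function and any initial stock,
$$\limsup_{t\to\infty}\int_t^{t+1}\av{(X_s-\hx)^2}\,ds\le C_b\beta.$$
\end{lemma}
\begin{proof}
Here $C$ denotes constants depending only on $b$. Note that $\hx\ge x_1:=b'(0)/(2K)$. Multiplying $F$, $p$ and $\mu$ by a constant, we may assume that $\limsup\av{p_t}=1$. We consider only large $t$, for which $\av{p_t}\le2$.

Let $\widehat\lambda$ be a supergradient of $F$ at $b(\hx)$, and put $\lambda=\max\{\widehat\lambda,\eta\}$, where $\eta\in(0,1)$ will be chosen below. Take $q_\lambda\in\widehat q(\lambda)$, with $q_\lambda=b(\hx)$ if $\lambda=\widehat\lambda$. By (\ref{2.3}), the number $\delta=b(\hx)-q_\lambda$ lies in $[0,\max b]$, and $(p-\lambda)(b(\hx)-q)\ge\delta(p-\lambda)$. Put
$$G=\av{(p-\lambda)\xi},\qquad\mathscr E=\av{(p+\lambda)\xi^2},\qquad M=2+\lambda.$$
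Then $G^2\le M\mathscr E$, and so $\beta|G|\le k\mathscr E/4+\beta^2M/k$. From (\ref{2.4}) and (\ref{2.5}),
$$dG=\Bigl(\beta G+\av{pD(\hx,X)+\lambda D(X,\hx)+(p-\lambda)(b(\hx)-q)}\Bigr)dt+\hx\,d\mu_0.$$
By (\ref{2.1}) this implies
\begin{equation}\label{4.5}
dG\ge\Bigl(\frac k4\mathscr E-\frac{\beta^2M}k+\delta(\av p-\lambda)\Bigr)dt+x_1\,d\mu_0.
\end{equation}
In particular,
$$dG\ge\frac k{4M}(G^2-G_*^2)\,dt,\qquad G_*=\Bigl(\frac{4\beta^2M^2}{k^2}+\frac{4M\delta\lambda}k\Bigr)^{1/2}.$$
Being bounded, $G$ cannot exceed $G_*$. The same inequality gives $\liminf G\ge-G_*$. Thus $|G|\le2G_*$ for large $t$.

We claim that $\delta\le\beta^2/\eta$ if $\eta$ is small enough in terms of $b$. Suppose that $\beta^2<\eta\delta$. Then $\lambda=\eta$, $M\le3$ and $G_*\le C\sqrt{\eta\delta}$. Take a large $t_0$ with $\av{p_{t_0}}>3/4$, and any $t_1>t_0$ such that $\av p\ge1/2$ on $(t_0,t_1)$. If $\eta+3\eta/k\le1/4$, integration of (\ref{4.5}) gives
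\begin{equation}\label{4.6}
\int_{t_0}^{t_1}\mathscr E\,dt+\delta(t_1-t_0)+\mu_0((t_0,t_1])\le C\sqrt{\eta\delta}.
\end{equation}
So $t_1-t_0$ is bounded, and we may take for $t_1$ the first time after $t_0$ at which $\av p\le1/2$. Since $|\av{Vp}|\le K\sqrt{2\mathscr E}$, from (\ref{2.9}) and (\ref{4.6}) we get
$$\frac14\le K\Bigl(2(t_1-t_0)\int_{t_0}^{t_1}\mathscr E\,dt\Bigr)^{1/2}+\mu_0((t_0,t_1])\le C\sqrt\eta.$$
For small $\eta$ this is impossible, and the claim follows.

Fix such an $\eta$. Now $\delta\le C\beta^2$, $M\le C\lambda$ and $G_*\le C\beta\lambda$. By (\ref{4.5}), $\int_t^{t+1}\mathscr E\,ds\le C\beta\lambda$ for large $t$. It remains to note that $\mathscr E\ge\lambda\av{\xi^2}$.
\end{proof}

\begin{theorem}\label{th:3}
Let $\Omega=[0,\ell]$, $\gamma=\sigma\pi^2/\ell^2$, and fix $\overline q>\max b$.

{\rm(a)} If $\beta>\gamma$, then for some increasing strictly concave revenue function on $[0,\overline q]$ there is a positive non-constant optimal steady state.

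{\rm(b)} For every $\varepsilon\in(0,1)$ there is $\beta_0=\beta_0(b,\overline q,\varepsilon)>0$ with the following property. If $\beta\le\beta_0$ and $\beta\le(1-\varepsilon)\gamma$, then the golden rule holds globally for every revenue function on $[0,\overline q]$.

{\rm(c)} For $b(u)=ru(1-u)$ there is $\beta_0=\beta_0(r,\overline q)>0$ such that, for all $\sigma$, $\ell$ and all $\beta\le\beta_0$, the golden rule holds globally for every revenue function on $[0,\overline q]$ if and only if
$$\beta\le\sigma\pi^2/\ell^2.$$
\end{theorem}
\begin{proof}
(a) Put $z=\cos(\pi y/\ell)$ and $p=1+\eta z$ with a small $\eta>0$. Define $x=\chi(z)$ by
$$b'(\chi(z))=\beta+\frac{\gamma\eta z}{1+\eta z}.$$
Then $Ap=(\beta-b'(x))p$. With $a=\gamma/|b''(\hx)|$ we have $\chi(z)=\hx-a\eta z+O(\eta^2)$ in $C^3([-1,1])$. Hence
\begin{align*}
q=Ax+b(x)&=\gamma\bigl((1-z^2)\chi''(z)-z\chi'(z)\bigr)+b(\chi(z))\\
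&=b(\hx)-(\beta-\gamma)a\eta z+O(\eta^2)
\end{align*}
in $C^1([-1,1])$. For small $\eta$ this is a strictly decreasing function of $z$ with values in $(0,\overline q)$. So $p$ is a strictly decreasing function of $q$. Extend this function to $[0,\overline q]$ and apply Lemma \ref{lem:3}.

(b) Rescale space so that $\sigma=1$. Then $\beta\le\gamma$ means that $\ell\le\pi/\sqrt\beta$. Let $\beta\le\min\{1,b'(0)/2\}$. Choose $\eta\in(0,b'(0)/(2K))$ so that $\min|b''|\ge(1-\varepsilon)\max|b''|$ on every subinterval of $[0,1]$ of length at most $2\eta$. Note that $\eta<\hx$.

Extend $X$ to the whole line by reflections. Then $0\le X\le1$ and $|\dot X-\partial_y^2X|\le\overline q$. So for $t\ge1$ the function $X$ has a modulus of continuity depending only on $\overline q$. Therefore there is $\rho=\rho(\overline q,\eta)\in(0,1)$ such that $|\xi_t(y)|\ge\eta$ implies $|\xi|\ge\eta/2$ on $[t,t+\rho]\times[y-\rho,y+\rho]$. In this case
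$$\int_t^{t+1}\av{\xi_s^2}\,ds\ge\frac{\eta^2\rho}4\min\Bigl\{1,\frac\rho\ell\Bigr\}\ge\frac{\eta^2\rho^2}{4\pi}\sqrt\beta.$$
If $\beta\le\beta_0$ and $\beta_0$ is small enough, the right-hand side exceeds $C_b\beta$. By Lemma \ref{lem:5}, $\max|\xi_t|<\eta$ for all large $t$. Now Theorem \ref{th:2} applies, with $\beta_1\le\beta/(1-\varepsilon)\le\gamma$.

(c) Since $b''$ is constant, the proof of (b) works with $\varepsilon=0$. The converse is (a).
\end{proof}

For Verhulst growth on an interval, the only range left open is $\max\{\beta_0,0.12\,\gamma\}<\beta\le\gamma$. By Theorem \ref{th:2}, a non-convergent optimal trajectory in this range would have to vanish somewhere at arbitrarily large times.

\section{Rational taxation}
\label{sec:5}
We return to a general habitat. Let the regulator charge $p_t(y)$ for a unit of fish caught at time $t$ at the point $y$. A myopic agent then chooses an intensity from the set
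\begin{equation}\label{5.1}
\arg\max_{u\in[0,\overline\alpha^i]}\bigl(f_i(u)-p_t(y)u\bigr).
\end{equation}

\begin{theorem}\label{th:4}
In any optimal relaxed strategy of the community, the intensity of the $i$-th agent is concentrated on the set {\rm(\ref{5.1})} for a.e.\ $(t,y)$. If $X_t\to\hx$ uniformly, then $\osc p_t:=\max p_t-\min p_t\to0$, and every limit point of $\av{p_t}$ is a supergradient of $F$ at $b(\hx)$. If, in addition, $F$ is differentiable at $b(\hx)$, then $p_t\to F'(b(\hx))$ uniformly.
\end{theorem}
\begin{proof}
The total catch $q$ of an optimal relaxed strategy maximizes $J$, and its total revenue is $F(q)$ a.e. By Lemma \ref{lem:2}, the sum of the after-tax revenues is $F(q)-pq=\widehat F(p)$. In view of (\ref{2.2}), each of them is maximal.

Let $X_t\to\hx$ uniformly. Then Lemma \ref{lem:2}(b) applies, and $V_tp_t\to0$ uniformly. By (\ref{2.10}),
$$\osc p_t\le(1-m(1))\osc p_{t+1}+o(1).$$
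Since $p$ is bounded, $\osc p_t\to0$. If $\av{p_{t_j}}\to\lambda$, $t_j\to\infty$, then by (\ref{2.9}) we have $p\to\lambda$ uniformly on the sets $[t_j,t_j+1]\times\Omega$. By (\ref{2.4}), the means of $q$ over these sets tend to $b(\hx)$. For $u\in[0,\overline q]$, average the inequality $F(u)\le F(q)+p(u-q)$ over these sets and apply Jensen's inequality. In the limit,
$$F(u)\le F(b(\hx))+\lambda(u-b(\hx)).\qedhere$$
\end{proof}

If all $f_i$ are strictly concave, the sets (\ref{5.1}) are singletons, and the tax $p$ induces the optimal catch exactly. The limit $F'(b(\hx))$ is the critical tax of \cite{RokUso16}. So under the convergence conditions of Theorems \ref{th:1}--\ref{th:3} the one-point model gives the correct long-run stock and tax. In the steady states of Theorem \ref{th:3}(a), on the other hand, the only proportional tax which induces the optimal catch is $F'(q)=1+\eta\cos(\pi y/\ell)$. There the regulator must tax identical places differently forever.

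\end{document}
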